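\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cMf}{\cM_{\mathrm{fin}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\emph{Step #1.}}
\numberwithin{equation}{section}

\begin{document}
\title[Instability of Martingale Schr\"odinger Bridges]{Instability of Martingale Schr\"odinger Bridges:\\ Sharp Thresholds in a Local Volatility Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The martingale Schr\"odinger bridge of a two-period market minimizes relative entropy among the martingale measures with a given terminal law~$\nu$. Nutz, Wiesel and Zhao proved that it exists and is unique whenever the entropy can be made finite. We determine how far this wellposedness extends to continuous dependence on~$\nu$ when the reference measure is a conditionally Gaussian local volatility model. The volatility function is bounded, bounded away from zero and $C^1$ with nonvanishing slope, and it exceeds the first-period volatility somewhere. The bridge is then continuous in the Wasserstein distance $W_r$ if and only if $r\geq 3/2$. It is continuous in total variation with weight $(1+|y|)\ell(|y|)$, for continuous nondecreasing $\ell\geq1$ of at most linear growth, if and only if $\int_1^\infty dt/(t\ell(t))<\infty$. Below these thresholds it is discontinuous at every~$\nu$. If the second period is everywhere more volatile than the first, changing option prices only at arbitrarily remote strikes can drive the price of the forward-start straddle to zero.
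\end{abstract}
\maketitle

\section{Introduction and Main Results}

Calibration by entropy minimization replaces a reference model by the nearest martingale model that reproduces the observed option prices. The outcome is the martingale Schr\"odinger bridge of~\cite{HL}; see~\cite{Guyon} for a related construction involving the VIX. For two periods and options at the terminal date, Nutz, Wiesel and Zhao~\cite{NWZ} established existence, uniqueness and duality with exponential utility maximization. Under a boundedness condition on the reference model, they also constructed an optimal semistatic portfolio, although the space of such portfolios need not be closed~\cite{ALS}.

Existence and uniqueness are two of the three usual requirements of wellposedness. The third, continuous dependence on the data, matters in this problem because the input is a full smile whereas only a bounded range of strikes is quoted. The rest is extrapolated, and one would like the calibrated model to be insensitive to that choice. In this paper we show that the wellposedness result of~\cite{NWZ} cannot be extended in this way, even for a two-step local volatility model. We then find the exact amount of control on the tails that restores continuity in that model.

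Let $(X,Y)$ be the canonical process on~$\R^2$, representing the stock price at dates~$1$ and~$2$; the initial price is normalized to zero. For a reference probability~$P$ and a centered law~$\nu$ on~$\R$, the problem of~\cite{NWZ} is
\begin{equation}\label{eq:problem}
 \inf_{Q\in\cM(\nu)}H(Q|P),\qquad \cM(\nu):=\{Q\sim P:\ Q^2=\nu,\ E^Q[Y|X]=X\},
\end{equation}
where $H$ denotes relative entropy and $Q^1,Q^2$ are the marginals of the probability~$Q$. Let $\cMf(\nu)$ consist of those $Q\in\cM(\nu)$ with $H(Q|P)<\infty$. If this set is nonempty, \eqref{eq:problem} has a unique minimizer $Q_*(\nu)$ by \cite[Proposition~1.1]{NWZ}.

Throughout the paper, $P$ is the model
\[
 X\sim N(0,s^2),\qquad Y\,|\,X\sim N(X,\sigma(X)^2),
\]
where $s>0$ and, as a standing assumption,
\begin{equation}\label{eq:standing}
 \sigma\mbox{ is locally Lipschitz},\qquad 0<\inf\sigma\leq\sup\sigma<\infty.
\end{equation}
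The negative results require, in addition, that the model has a skew:
\begin{equation}\label{eq:skew}
 \sigma\in C^1(\R),\qquad \sigma'(x)\neq0\mbox{ for all }x,\qquad s<\sup\sigma.
\end{equation}
In that case $J:=\{\sigma>s\}$ is a nonempty open interval. It is a half-line for the Euler scheme with equal steps, $s=\sigma(0)$, and $J=\R$ if $s\leq\inf\sigma$. Problem~\eqref{eq:problem} is finite precisely for $\nu$ in
\[
 \cD:=\Big\{\nu(dy)=f(y)\,dy\mbox{ centered}:\ f>0\mbox{ a.e.},\ \int (y^2+\log^+f)\,d\nu<\infty\Big\};
\]
see Lemma~\ref{le:domain}. This set includes $\nu=P^2$, for which $Q_*(\nu)=P$.

Our first result concerns the extrapolation of the smile.

\begin{theorem}\label{th:extrapolation}
Let~\eqref{eq:skew} hold. For every $\nu\in\cD$ there are $\nu_n\in\cD$ such that $\int(1+|y|)\,d|\nu_n-\nu|\to0$ and
\begin{equation}\label{eq:calls}
 \int(y-k)^+\,\nu_n(dy)=\int(y-k)^+\,\nu(dy)\qquad\mbox{for all }k\in[-n,n],
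\end{equation}
whereas
\begin{equation}\label{eq:collapse}
 E^{Q_*(\nu_n)}\big[|Y-X|\1_{\{Y\in J\}}\big]\to0.
\end{equation}
\end{theorem}

If $J=\R$, then~\eqref{eq:collapse} says that the calibrated stock stops moving in the second period, and the forward-start straddle $|Y-X|$ becomes worthless. In all cases, \eqref{eq:collapse} rules out weak convergence of $Q_*(\nu_n)$ to $Q_*(\nu)$, because the integrand is nonnegative and lower semicontinuous and has positive expectation under $Q_*(\nu)\sim P$.

Reaching a remote value $y$ has an entropic cost of order~$y^2$. One may thus expect that continuity requires control of second moments. In fact, the critical exponent is smaller.

\begin{theorem}\label{th:wasserstein}
Let $W_r$ denote the Wasserstein distance of order $r\in[1,\infty)$.
\begin{enumerate}[(i)]
\item If $r\geq3/2$ and $W_r(\nu_n,\nu)\to0$ for $\nu_n,\nu\in\cD$, then $W_r(Q_*(\nu_n),Q_*(\nu))\to0$.
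\item If $r<3/2$ and~\eqref{eq:skew} holds, then for every $\nu\in\cD$ there are $\nu_n\in\cD$ satisfying $W_r(\nu_n,\nu)\to0$ and~\eqref{eq:collapse}.
\end{enumerate}
\end{theorem}

For constant $\sigma$, convergence in $W_1$ is sufficient (Remark~\ref{rk:bachelier}). Hence an arbitrarily small skew moves the critical exponent from $1$ to $3/2$. For $3/2\leq r<2$, the entropies $H(Q_*(\nu_n)|P)$ in~(i) may tend to infinity, so that the result cannot be obtained from convergence of the optimal values.

Both theorems follow from exact criteria, which also describe the optimal stock position. We shall see in Lemma~\ref{le:potentials} that for every $\nu\in\cD$,
\begin{equation}\label{eq:density}
 \frac{dQ_*(\nu)}{dP}=e^{h_\nu(X)(Y-X)+g_\nu(Y)}\qquad\mbox{with }g_\nu\in L^1(\nu).
\end{equation}
Up to a constant factor, $h_\nu(X)$ is the number of stocks in the optimal portfolio for the dual problem of~\cite{NWZ}. By a \emph{weight} we mean a function
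\[
 w(y)=(1+|y|)\,\ell(|y|),
\]
where $\ell:[0,\infty)\to[1,\infty)$ is continuous, nondecreasing and of at most linear growth. We say that $\nu_n\to\nu$ \emph{$w$-weakly} if $\nu_n\to\nu$ weakly and $\int w\,d\nu_n\to\int w\,d\nu<\infty$. We say that $\nu_n\to\nu$ \emph{in $w$-variation} if, moreover, $\int w\,d|\nu_n-\nu|\to0$. Convergence in measure refers to Lebesgue measure.

\begin{theorem}\label{th:main}
Let $w$ be a weight and $\nu\in\cD$.
\begin{enumerate}[(i)]
\item Suppose that
\begin{equation}\label{eq:W}
 \liminf_{t\to\infty}\ \ell(t)\sqrt{\frac{\log t}{t}}>0.
\end{equation}
If $\nu_n\in\cD$ converge $w$-weakly to $\nu$, then $Q_*(\nu_n)\to Q_*(\nu)$ weakly and $h_{\nu_n}\to h_\nu$ locally in measure.
\item Suppose that
\begin{equation}\label{eq:V}
 \int_1^\infty\frac{dt}{t\,\ell(t)}<\infty.
\end{equation}
If $\nu_n\in\cD$ converge in $w$-variation to $\nu$, then $Q_*(\nu_n)\to Q_*(\nu)$ in variation and $h_{\nu_n}\to h_\nu$ locally in measure.
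\item Let~\eqref{eq:skew} hold. If~\eqref{eq:W} fails, there are $\nu_n\in\cD$ converging $w$-weakly to~$\nu$ such that~\eqref{eq:collapse} holds and $|h_{\nu_n}|\to\infty$ locally in measure on~$J$. If~\eqref{eq:V} fails, there is such a sequence which converges in $w$-variation and satisfies~\eqref{eq:calls}.
\end{enumerate}
\end{theorem}

Thus the critical weight for weak convergence is $|y|^{3/2}/\sqrt{\log|y|}$. For convergence in variation, a weight growing like $|y|\log^{1+\eps}|y|$ is sufficient, and one growing like $|y|\log|y|$ is not.

The following heuristic, not used in the proofs, explains the exponent. Suppose that $\nu$ has an atom of mass $\eps/K$ at a remote point~$K$. The bridge prefers to send this mass from a state~$x$ with high volatility. By the martingale constraint, it must then send mass from the same state in the opposite direction, with first moment about~$\eps$. Shifting $x$ by a distance of order $\eps$ saves entropy of order $(\eps/K)K^2\eps=K\eps^2$. If the shift requires confining a macroscopic mass to within distance $\eps$ of the diagonal, it costs entropy of order $\log(1/\eps)$. The two balance when the atom has mass $K^{-3/2}\sqrt{\log K}$. Our examples use many atoms on separated scales, each of which freezes a further part of~$\nu$.

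We turn to related work. Entropic optimal transport without the martingale constraint is stable under weak convergence of the marginals, for any continuous nonnegative cost on Euclidean space and with no moment condition~\cite{GNB}. Martingale optimal transport on the line is stable in~$W_1$ for continuous costs of linear growth~\cite{BP,Wiesel}; see~\cite{BJMP} for weak transport costs. In higher dimensions it is unstable~\cite{BJ}, and as noted in~\cite{CXZ}, the same example applies to the entropic version. That instability is caused by a jump in the set of martingale couplings of two prescribed marginals. It can be removed by relaxing a marginal~\cite{CXZ} or by density and nondegeneracy conditions~\cite{MW}. For martingale Schr\"odinger bridges with two prescribed marginals, potentials are studied in~\cite{NW,BBBL}, and \cite{KRW} gives a stability estimate conditional on bounds for densities and potentials. In continuous time, \cite{CCLR} proves continuity of calibrated laws with respect to a finite vector of prices. By contrast, our examples are one-dimensional, have a fixed nondegenerate reference model, and exploit that the first marginal in~\eqref{eq:problem} is free. We are not aware of earlier instability results or sharp stability criteria for~\eqref{eq:problem}.

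The Gaussian kernel does not satisfy the boundedness condition of \cite[Theorem~1.3]{NWZ}, and we make no claim of instability under that condition. However, by~\eqref{eq:density} the optimal option is integrable for every $\nu\in\cD$. The phenomenon is therefore distinct from the loss of integrability in~\cite{ALS}.

Section~\ref{se:prelim} identifies the domain and the potentials. Section~\ref{se:stability} proves Theorem~\ref{th:main}\,(i),(ii). Section~\ref{se:instability} constructs the examples and completes the proofs.

\section{Feasibility and Potentials}\label{se:prelim}

We write $|A|$ for the Lebesgue measure of $A\subseteq\R$. With $a:=1/(2s^2)$ and $b(x):=1/(2\sigma(x)^2)$, the density of $P$ is
\[
 p(x,y)=\frac{1}{2\pi s\,\sigma(x)}\,e^{-ax^2-b(x)(y-x)^2}.
\]
It is bounded, and for each $R\geq1$ there is $\Lambda_R$ such that for $x,x'\in[-R,R]$ and $y\in\R$,
\begin{equation}\label{eq:pbounds}
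 |\log p(x,y)|\leq\Lambda_R(1+y^2),\qquad \Big|\log\frac{p(x,y)}{p(x',y)}\Big|\leq\Lambda_R|x-x'|(1+y^2).
\end{equation}

\begin{lemma}\label{le:domain}
A centered law $\nu$ satisfies $\cMf(\nu)\neq\emptyset$ if and only if $\nu\in\cD$.
\end{lemma}

\begin{proof}
If $\cMf(\nu)\neq\emptyset$, then $\nu\sim P^2$ and $H(\nu|P^2)<\infty$. As $P^2$ has a positive bounded density and $E^P[e^{\eps Y^2}]<\infty$ for some $\eps>0$, it follows that $\nu\in\cD$.

Conversely, let $\nu=f\,dy\in\cD$. Set $\theta(x,y):=\int(z-x)^+\,\nu(dz)$ for $y<x$ and $\theta(x,y):=\int(x-z)^+\,\nu(dz)$ for $y\geq x$. Then $0<\theta\leq C(1+|x|)$ and $\int(y-x)\theta(x,y)\,\nu(dy)=0$. For small $\eps>0$, the second marginal of $Q':=\eps e^{-x^2}\theta(x,y)\,dx\,\nu(dy)$ is at most~$\nu/2$.

Let $\rho:=\nu-(Q')^2$ and let $m$ be its barycenter. Choose a bounded function $\phi$ with $\int\phi\,d\rho=0$ and $\int y\phi\,d\rho=\rho(\R)$, and choose $\delta>0$ with $\delta\|\phi\|_\infty\leq1$. The standard linear tilt (cf.~\cite[Example~1.2]{MW})
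\[
 Q'':=\tfrac1{2\delta}\1_{\{|x-m|<\delta\}}\big(1+(x-m)\phi(y)\big)\,dx\,\rho(dy)
\]
has second marginal $\rho$ and the martingale property. Thus $Q:=Q'+Q''\in\cM(\nu)$. Its density is at most $Cf(y)$, so that $\log(dQ/dP)\leq\log^+f(Y)+C(1+X^2+Y^2)$. This bound is $Q$-integrable since $E^Q[X^2]\leq E^Q[Y^2]$.
\end{proof}

With a Borel function $h:\R\to\R$ we associate
\[
 \psi(y):=\log\int e^{h(x)(y-x)}p(x,y)\,dx\in(-\infty,\infty],\qquad q(x,y):=e^{h(x)(y-x)-\psi(y)}p(x,y).
\]
Let $\nu$ be any law with finite first moment, possibly with atoms. We say that $h$ \emph{calibrates}~$\nu$ if $\psi<\infty$ $\nu$-a.s.\ and the probability
\[
 Q(dx,dy):=q(x,y)\,dx\,\nu(dy)
\]
satisfies $E^Q[Y|X]=X$. In that case $q(\cdot,y)$ is the conditional density of $X$ given $Y=y$, and
\begin{equation}\label{eq:balance}
 \int(y-x)^+q(x,y)\,\nu(dy)=\int(x-y)^+q(x,y)\,\nu(dy)<\infty\qquad\mbox{for a.e.\ }x.
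\end{equation}
Writing $G:=h(X)(Y-X)$, the definition of $q$ gives
\begin{equation}\label{eq:Gpsi}
 Q\big(G\leq\psi(Y)-t,\ |X|\leq R\big)\leq2R\,\|p\|_\infty e^{-t}.
\end{equation}
Moreover, if $|h|\leq M$ on a set $A\subseteq[-R,R]$, then~\eqref{eq:pbounds} implies
\begin{equation}\label{eq:psilower}
 \psi(y)\geq\log|A|-M(R+|y|)-\Lambda_R(1+y^2),\qquad y\in\R.
\end{equation}
For a sequence $(h_n)$ we use the notation $\psi_n,q_n,Q_n,G_n$.

We need two results from~\cite{NWZ}, both valid when $\cMf(\nu)\neq\emptyset$.
\begin{enumerate}[(a)]
\item If $P\sim P^1\otimes P^2$, then $\log(dQ_*(\nu)/dP)=h(X)(Y-X)+g(Y)$ for some measurable $h,g:\R\to\R$. This is \cite[Lemma~3.1]{NWZ}, based on~\cite{NWZlimits}.
\item Let $V=h(X)(Y-X)+g(Y)$ with $h$ measurable, $g\in L^1(\nu)$ and $E^P[e^V]<\infty$. Then $V\in L^1(Q)$ and $E^Q[V]=\int g\,d\nu$ for all $Q\in\cMf(\nu)$. This is \cite[Lemma~2.6]{NWZ}, after subtracting a constant.
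\end{enumerate}

\begin{lemma}\label{le:potentials}
Every $\nu=f\,dy\in\cD$ is calibrated by an a.e.\ unique function $h_\nu$. The associated measure is $Q_*(\nu)$, and~\eqref{eq:density} holds with $g_\nu=\log f-\psi$.
\end{lemma}

\begin{proof}
The function $h$ from~(a) calibrates $\nu$, as $f=e^{g+\psi}$ a.e. Now let $h$ be any calibrating function and set $g:=\log f-\psi$, so that $V:=\log(dQ/dP)=G+g(Y)$. The negative part of a log-density is $Q$-integrable, and $g^+\in L^1(\nu)$ by~\eqref{eq:psilower}. Hence $G^-\in L^1(Q)$. By~\eqref{eq:balance} we have $E^Q[G^+]=E^Q[G^-]$, and then $g^-(Y)\leq V^-+G^+$ is integrable as well.

It follows that $H(Q|P)=\int g\,d\nu<\infty$. For any $Q'\in\cMf(\nu)$, (b) yields
\[
 H(Q'|P)=H(Q'|Q)+E^{Q'}[V]=H(Q'|Q)+H(Q|P),
\]
so that $Q=Q_*(\nu)$. Finally, if $h'$ also calibrates $\nu$, then $(h-h')(x)(y-x)$ is a.e.\ a function of $y$ alone. Both $h-h'$ and $x(h-h')$ are then a.e.\ constant, which implies $h=h'$ a.e.
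\end{proof}

\section{Stability}\label{se:stability}

The main task is to bound the potentials $\psi$ from above without a bound on the entropy. Where $\psi(y)$ is large, the stock reaches $y$ by a move in the direction of $h(x)$. We show that the opposite moves required by~\eqref{eq:balance} must essentially end in the remote tail of~$\nu$. The argument compares the density at a few points at a time, in the spirit of~\cite{BeiJui,GNB}.

\subsection{An A Priori Estimate}

Let $h$ calibrate $\nu$ and define
\begin{equation}\label{eq:M}
 M:=\min\big\{m\geq1:\ |\{x\in[-1,1]:|h(x)|\leq m\}|\geq1\big\}.
\end{equation}
Fix $R\geq1$ and $\eta\in(0,1)$. In this subsection, the constants $C,c,T_0$ depend only on $(P,R,\eta)$. For $T>0$, let
\[
 \Gamma_T:=\big\{(x,y)\in[-R,R]^2:\ x\neq y,\ \psi(y)\geq T,\ q(x,y)\geq\eta|y-x|^{-1/2}\big\}.
\]
As $\int_{-R}^R|y-x|^{-1/2}\,dx\leq4\sqrt R$, we have
\begin{equation}\label{eq:reduction}
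 \nu(\psi\geq T)\leq Q(\Gamma_T)+Q(|X|\vee|Y|>R)+4\eta\sqrt R.
\end{equation}
For $(x,y)\in\Gamma_T$ we abbreviate $u:=|h(x)|$ and $d:=|y-x|\leq2R$. The definition of $q$ shows that $h(x)(y-x)\geq\psi(y)+\frac12\log(1/d)-C$. Therefore, for $T\geq T_0$,
\begin{equation}\label{eq:ud}
 h(x)(y-x)=ud\geq\tfrac12\big(\psi(y)+\log^+(1/d)\big)\qquad\mbox{on }\Gamma_T.
\end{equation}
In particular, $u/d\geq\psi(y)/(8R^2)$.

\begin{lemma}\label{le:apriori}
There are $C,T_0<\infty$ and $c\in(0,1]$ with the following property, where $c':=c/(8R^2)$. Let $w$ be a weight, $T\geq T_0$ and $L>0$. If $d\,\ell(cu/d)\geq L$ on a Borel set $\Gamma\subseteq\Gamma_T$, then
\[
 Q(\Gamma)\leq\frac{CM}{T}+\frac4L\int_{\{|z|\geq c'T\}}w\,d\nu.
\]
\end{lemma}

\begin{proof}
Fix $(x,y)\in\Gamma_T$. We treat the case $h(x)=u$ and $y=x+d$; the other is symmetric.

\step{1} We bound $q(x,z)$ for $z\leq x-8d$. Since $q(\cdot,y)$ is a probability density, the set
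\[
 A:=\{x'\in[x-8d,x-7d]:\ q(x',y)\leq2/d\}\subseteq[-17R,R]
\]
satisfies $|A|\geq d/2$. For $x'\in A$ and $T_0$ large, \eqref{eq:ud} gives
\[
 h(x')(y-x')\leq\psi(y)+\log(2/d)+C\leq3ud.
\]
As $y-x'\geq8d$, this implies $h(x')\leq u/2$, and thus $h(x')(z-x')\geq-u(x-z)/2$. Restrict the integral defining $\psi(z)$ to~$A$ and use the second bound in~\eqref{eq:pbounds}. We obtain, for a constant~$C'$,
\begin{equation}\label{eq:compare}
 q(x,z)\leq\frac2d\exp\Big(-\frac u2(x-z)+C'd\,(1+z^2)\Big),\qquad z\leq x-8d.
\end{equation}

\step{2} Call $z$ \emph{remote} if $z\leq x-8d$ and $C'd(1+z^2)>u(x-z)/8$. For such a point, $C'(1+z^2)>u\geq T/(4R)$, so that $|z|\geq2R$ if $T_0$ is large. Then $|z|/2\leq x-z\leq2|z|$ and $2C'dz^2\geq u|z|/16$. In summary,
\begin{equation}\label{eq:remote}
 |z|\geq cu/d\quad\mbox{and}\quad x-z\leq2|z|\qquad\mbox{for remote }z.
\end{equation}
We claim that all other points $z<x$ satisfy
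\begin{equation}\label{eq:notremote}
 (x-z)\,q(x,z)\leq\frac{CM}{u}\big(1+q(x,z)\big).
\end{equation}
If $z\leq x-8d$, then $u(x-z)/4\geq2ud\geq\log(1/d)$. Hence~\eqref{eq:compare} yields $q(x,z)\leq2e^{-u(x-z)/8}$, which implies~\eqref{eq:notremote}. If $x-8d<z<x$, then $|z|\leq17R$ and~\eqref{eq:psilower} yields $q(x,z)\leq e^{C''M-u(x-z)}$. Thus either $x-z\leq2C''M/u$ or $q(x,z)\leq e^{-u(x-z)/2}$, and~\eqref{eq:notremote} follows in both cases.

\step{3} Let $x$ satisfy~\eqref{eq:balance} and have a nonempty section $\Gamma^x:=\{y:(x,y)\in\Gamma\}$. By~\eqref{eq:ud}, this section lies on one side of~$x$, at a positive distance. Choose $y\in\Gamma^x$ such that $d=|y-x|$ is at most twice that distance. Using~\eqref{eq:balance} and Step~2,
\begin{align*}
 \int_{\Gamma^x}q(x,z)\,\nu(dz)&\leq\frac2d\int(x-z)^+q(x,z)\,\nu(dz)\\
 &\leq\frac{CM}{ud}\int\big(1+q(x,z)\big)\,\nu(dz)+\frac4d\int_{\{|z|\geq cu/d\}}|z|\,q(x,z)\,\nu(dz)\\
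 &\leq\frac{CM}{T}\int\big(1+q(x,z)\big)\,\nu(dz)+\frac4L\int_{\{|z|\geq c'T\}}w(z)\,q(x,z)\,\nu(dz).
\end{align*}
The last line does not depend on the choice of~$y$. It remains to integrate over $x\in[-R,R]$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}\,(i),(ii)}

We allow limits outside~$\cD$, as this will be needed in Section~\ref{se:instability}. In the next two results we assume that
\begin{equation}\label{eq:setting}
 \begin{array}{l}
 \nu_n\in\cD,\ \nu\mbox{ is a law with full support, and either}\\
 \mbox{\eqref{eq:W} holds and }\nu_n\to\nu\ w\mbox{-weakly, or}\\
 \mbox{\eqref{eq:V} holds and }\nu_n\to\nu\mbox{ in }w\mbox{-variation.}
 \end{array}
\end{equation}
Let $h_n:=h_{\nu_n}$ and let $M_n$ be given by~\eqref{eq:M}. In both cases, $w$ is uniformly integrable under~$(\nu_n)$. By the martingale property, $|X|+|Y|$ is then uniformly integrable under~$(Q_n)$.

\begin{lemma}\label{le:tight}
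We have $\lim_{\tau\to\infty}\sup_n\nu_n(\psi_n\geq\tau M_n)=0$.
\end{lemma}

\begin{proof}
Fix $R,\eta$ and let $T:=\tau M_n\geq\tau$. By~\eqref{eq:reduction}, it suffices to show that $Q_n(\Gamma_T)\to0$ as $\tau\to\infty$, uniformly in~$n$; afterwards we let $\eta\to0$ and then $R\to\infty$.

Suppose that~\eqref{eq:W} holds. On $\Gamma_T$, the number $t:=cu/d$ is at least $c'\tau$, and
\[
 \log t\leq\log(ud)+2\log^+(1/d)\leq5ud
\]
by~\eqref{eq:ud}. Hence $d^2t/\log t\geq c/5$ for large $\tau$. By~\eqref{eq:W}, it follows that $d\,\ell(t)\geq L$ for a constant $L>0$ independent of $n$ and~$\tau$. We conclude by Lemma~\ref{le:apriori} with $\Gamma=\Gamma_T$.

Suppose now that~\eqref{eq:V} holds and $\nu_n\to\nu$ in $w$-variation. Lemma~\ref{le:apriori} applies with $L=1$ to
\[
 \Gamma:=\{(x,y)\in\Gamma_T:\ d\,\ell(c'\psi_n(y))\geq1\}.
\]
For the complement we use a variant of Borel's growth lemma. Set $T_j:=2^jT$ and $\delta_j:=1/\ell(c'T_j)$ for $j\geq0$. If $(x,y)\in\Gamma_T\setminus\Gamma$ and $T_j\leq\psi_n(y)<2T_j$, then $d<\delta_j$. By~\eqref{eq:ud}, $x$ then belongs to one of the two sets
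\[
 A_j^\pm:=\{x\in[-R,R]:\ \pm h_n(x)\geq T_j/(2\delta_j)\}.
\]
Let $B_j^\pm$ be the set of all $y\in[-R,R]$ with $T_j\leq\psi_n(y)<2T_j$ and $\int_{A_j^\pm}q_n(x,y)\,dx\geq\eta$. For $y<y'$ in $B_j^+$,
\[
 1\geq\int_{A_j^+}q_n(x,y')\,dx\geq\eta\exp\Big(\frac{T_j}{2\delta_j}(y'-y)-T_j-C\Big).
\]
Thus $B_j^+$ has diameter at most $4\delta_j$ when $\tau$ is large, and similarly for~$B_j^-$. The union $B$ of all these sets satisfies
\[
 Q_n(\Gamma_T\setminus\Gamma)\leq\nu_n(B)+2\eta,\qquad |B|\leq8\sum_{j\geq0}\frac1{\ell(c'2^j\tau)}.
\]
The sum tends to zero as $\tau\to\infty$ by~\eqref{eq:V}. The densities of $\nu_n$ converge in $L^1$, so that $\nu_n(B)\to0$ uniformly in~$n$. In this case we obtain $\limsup_\tau\sup_nQ_n(\Gamma_T)\leq2\eta$, which is equally sufficient as $\eta$ is sent to zero afterwards.
\end{proof}

\begin{proposition}\label{pr:compact}
Under~\eqref{eq:setting}, there are a function $h$ calibrating $\nu$ and a subsequence along which $h_n\to h$ locally in measure and $Q_n\to Q$ weakly. If $\nu_n\to\nu$ in variation, then $Q_n\to Q$ in variation along a further subsequence.
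\end{proposition}

\begin{proof}
Constants in this proof are independent of~$n$.

\step{1} Let $R,\kappa\geq1$. By full support and weak convergence, the $\nu_n$-mass of any nonempty open interval is bounded away from zero. Lemma~\ref{le:tight} thus provides points $y_n^\pm$ with $\pm y_n^\pm\in(R+\kappa,R+\kappa+1)$ and $\psi_n(y_n^\pm)\leq CM_n$. Consequently,
\begin{equation}\label{eq:expmoment}
 \int_{-R}^Re^{\kappa|h_n(x)|}\,dx\leq C\big(e^{\psi_n(y_n^+)}+e^{\psi_n(y_n^-)}\big)\leq e^{C_{R,\kappa}M_n}.
\end{equation}
By~\eqref{eq:psilower}, we also have
\begin{equation}\label{eq:qbound}
 q_n(x,y)\leq e^{CM_n+2R|h_n(x)|}\qquad\mbox{on }[-R,R]^2.
\end{equation}
Taking $\kappa=2R+1$ yields $Q_n(|h_n(X)|>LM_n,\ |X|\vee|Y|\leq R)\leq e^{(C-L)M_n}$ for all $L>0$. As $M_n\geq1$, the laws of $h_n(X)/M_n$ under $Q_n$ are tight.

\step{2} We show that $(M_n)$ is bounded. Suppose that $M_n\to\infty$ along a subsequence. By~\eqref{eq:expmoment}, there is $C$ such that $|h_n|\leq CM_n$ on $[-R-1,R+1]$ outside a set of measure~$e^{-M_n}$. Given $\delta\in(0,1)$, restrict the integral defining $\psi_n(y)$ to $[y-\delta,y+\delta]$. For large~$n$, this gives
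\[
 \psi_n(y)\geq-\delta CM_n+\log\delta-C,\qquad |y|\leq R.
\]
In view of~\eqref{eq:Gpsi}, it follows that $G_n^-/M_n\to0$ in $Q_n$-probability. For fixed~$L$, the variables $\1_{\{|h_n(X)|\leq LM_n\}}G_n/M_n$ are centered and uniformly integrable. Hence their positive parts also tend to zero in probability. By Step~1, $G_n/M_n\to0$ in $Q_n$-probability.

On the other hand, $M_n>1$ implies that $h_n\geq M_n$ or $h_n\leq-M_n$ on a subset of $[-1,1]$ of measure~$1/2$. Thus $\psi_n\geq M_n-C$ on $(2,3)$ or on $(-3,-2)$. By~\eqref{eq:Gpsi}, $Q_n(G_n\geq M_n/2)$ is bounded away from zero for large $n$, a contradiction.

\step{3} We identify the limit by means of Young measures. Let $m_n$ be the image of Lebesgue measure under $x\mapsto(x,h_n(x))$, and let $\Pi_n$ be the law of $(X,h_n(X),Y)$ under~$Q_n$. Along a subsequence, $m_n\to m$ vaguely and $\Pi_n\to\Pi$ weakly. By~\eqref{eq:expmoment} and Step~2, the first marginal of $m$ is Lebesgue measure. For $\phi\in C_c(\R^2)$, the functions
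\[
 S_n\phi(y):=\int\phi(x,v)\,e^{v(y-x)}p(x,y)\,m_n(dx,dv)
\]
converge locally uniformly to the analogous function $S\phi$ defined with~$m$. For all $\phi,\phi'\in C_c(\R^2)$ and $\zeta\in C_c(\R)$, the form of $Q_n$ implies
\[
 \int\zeta(y)\big[\phi(x,v)S_n\phi'(y)-\phi'(x,v)S_n\phi(y)\big]\,d\Pi_n=0.
\]
This identity passes to the limit. Fixing $\phi'\geq0$ with $\int\phi'\,dm>0$, we deduce that
\[
 \Pi(dx,dv,dy)=k(y)\,e^{v(y-x)}p(x,y)\,m(dx,dv)\,\nu(dy)
\]
for a function $k$, where $0<k<\infty$ $\nu$-a.s.\ because the last marginal of $\Pi$ is~$\nu$.

By uniform integrability, $\int\phi(x,v)(y-x)\,d\Pi=0$ for $\phi\in C_c(\R^2)$. Thus
\[
 \int(y-x)\,e^{v(y-x)}k(y)p(x,y)\,\nu(dy)=0\qquad\mbox{for }m\mbox{-a.e.\ }(x,v),
\]
with an absolutely convergent integral. For $y\neq x$, the integrand is strictly increasing in~$v$, so that each $x$ admits at most one solution~$v$. Hence $m$ is carried by the graph of a Borel function~$h$. Then $k=e^{-\psi}$, the function $h$ calibrates~$\nu$, and $Q_n\to Q$ weakly. Finally, convergence of the graph measures $m_n$ to a graph measure implies $h_n\to h$ locally in measure: test against $|v-\tilde h(x)|\wedge1$ on $[-R,R]\times\R$, where $\tilde h$ is a continuous approximation of~$h$.

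\step{4} Suppose that the densities $f_n$ of $\nu_n$ converge to $f$ in~$L^1$. Along a subsequence, $f_n\to f$ and $h_n\to h$ a.e. Fatou's lemma gives $\liminf\psi_n\geq\psi$, and therefore $(q_nf_n-qf)^+\to0$ a.e. By~\eqref{eq:expmoment} and~\eqref{eq:qbound}, the functions $q_nf_n$ are uniformly integrable on bounded sets. Together with the tightness of $(Q_n)$, this shows $\iint(q_nf_n-qf)^+\,dx\,dy\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\,(i),(ii)]
Apply Proposition~\ref{pr:compact} to an arbitrary subsequence. By Lemma~\ref{le:potentials}, the limit is always $(h_\nu,Q_*(\nu))$.
\end{proof}

\begin{remark}\label{rk:bachelier}
Let $\sigma$ be constant. Then the second bound in~\eqref{eq:pbounds} holds with $1+|y|$ in place of $1+y^2$, and correspondingly in~\eqref{eq:compare}. For $z\leq x-8d$, we have $d(1+|z|)\leq C(x-z)$, so that there are no remote points when $T$ is large. Lemma~\ref{le:apriori} becomes $Q(\Gamma_T)\leq CM/T$. The remaining arguments then show that $\nu\mapsto Q_*(\nu)$ is $W_1$-continuous on~$\cD$.
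\end{remark}

\section{Instability}\label{se:instability}

In this section we assume~\eqref{eq:skew}. After a reflection, we may suppose that $\sigma'<0$. Then $b'>0$ and $J=\{b<a\}=(-\infty,x_*)$ for some $x_*\in(-\infty,\infty]$. We first show that a function $h$ which is moderate on a set of positive measure can accommodate only a limited family of remote atoms. We then exceed that limit by a small perturbation of~$\nu$, and finally deduce~\eqref{eq:collapse} from the divergence of~$h$.

\subsection{Remote Atoms}

Fix $R\geq1$ and $-R<x_0<x_1\leq R$ with $x_1\in J$. Setting $b_i:=b(x_i)$, we have $b_0<b_1<a$. Constants in this subsection depend only on $(P,R,x_0,x_1)$. We call $h$ \emph{anchored} if
\[
 |\{x\in[-R,x_0]:\ |h(x)|\leq R\}|\geq1/R.
\]
Restricting the integral defining $\psi$ to this set, we see that anchored functions satisfy
\begin{equation}\label{eq:anchor}
 \psi(y)\geq-b_0y^2-C(1+|y|),\qquad y\in\R.
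\end{equation}
Let $\omega(K):=\sqrt{(\log K)/K}$. The next lemma states that an atom at $K$ forces $\psi$ to lie above a half-parabola with curvature of order~$K$. Moreover, $\psi$ is comparable to that parabola on a set which carries a fixed share of the compensating moves.

\begin{lemma}\label{le:atom}
There is $C_0\geq3$ with the following property. Let $h$ be anchored and calibrate~$\nu$. Suppose that $\nu(\{K\})=\eps/K$, where
\[
 K\geq C_0,\qquad\eps\geq C_0\,\omega(K),\qquad\int_{\{y<-R\}}|y|\,d\nu\leq\frac\eps{64}.
\]
Then there exists $\xi\in[-R,R]$ such that
\begin{enumerate}[(i)]
\item $K((\xi-y)^+)^2\leq C_0(\psi(y)^++\log K)$ for all $y\in[-R,R]$,
\item $\int_S(\xi-y)\,d\nu\geq\eps/64$, where
\[
 S:=\{y\in[-R,\xi-\eps/64]:\ \psi(y)\leq C_0K(\xi-y)^2\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The constants $C,c$ below do not depend on $C_0$, which is taken sufficiently large. Note that $\eps\geq K^{-1/2}$.

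\step{1} We show that the atom is mostly reached from $[-R,R]$. By~\eqref{eq:balance},
\[
 \eps\,Q(X<-R\,|\,Y=K)\leq E^Q[(Y-X)^+;X<-R]=E^Q[(X-Y)^+;X<-R]\leq\frac\eps{64}.
\]
For $x>x_1$, we have
\[
 ax^2+b(x)(y-x)^2\geq ax^2+b_1(y-x)^2=(a-b_1)x^2+b_1y^2-2b_1x(y-x).
\]
Set $\tilde G:=(h(x)+2b_1x)(y-x)$. Together with~\eqref{eq:anchor}, we obtain
\[
 q(x,y)\leq Ce^{\tilde G-c(x^2+y^2)},\qquad x>x_1,\ y\in\R.
\]
As $te^{-t}\leq1$, this and~\eqref{eq:balance} give $E^Q[\tilde G^+;X>x_1]=E^Q[\tilde G^-;X>x_1]\leq C$. We use Markov's inequality on $\{\tilde G\geq cK^2/2\}$ and the bound for $q$ on its complement to find
\[
 Q(X>x_1\,|\,Y=K)\leq\frac{C}{K\eps}+Ce^{-cK^2/2}\leq CK^{-1/2}.
\]
It follows that $A:=\{x\in[-R,R]:q(x,K)\geq1/K\}$ satisfies $Q(X\in A\,|\,Y=K)\geq1/2$. Using~\eqref{eq:balance} once more,
\begin{equation}\label{eq:compensation}
 E^Q[(X-Y)^+;X\in A]\geq(K-R)\frac\eps{2K}\geq\frac\eps8.
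\end{equation}

\step{2} We define $\xi$. The number $\beta:=-\psi(K)/K^2$ is finite, and $\beta<b_1$ by~\eqref{eq:anchor}. Let $\xi\in[-R,x_1]$ be the solution of $b(\xi)=\beta\vee b(-R)$. Then $\psi(K)\geq-b(\xi)K^2$, with equality if $\xi>-R$. For $|x|\leq R$,
\[
 \big|h(x)(K-x)-\log q(x,K)-\psi(K)-b(x)K^2\big|\leq CK.
\]
Dividing by $K-x$, we conclude that
\begin{align}
 h(x)&\geq K(b(x)-b(\xi))-C&&\mbox{if }x\in A,\label{eq:hlower}\\
 h(x)&\leq K(b(x)-b(\xi))+C&&\mbox{if }|x|\leq R,\ q(x,K)\leq K\mbox{ and }\xi>-R.\label{eq:hupper}
\end{align}

\step{3} We prove~(i). Let $y\in[-R,R]$ and $D:=\xi-y$. We may assume that $D>K^{-1/2}$, and then $\xi>-R$. Since $|\{q(\cdot,K)>K\}|\leq1/K$, the bound~\eqref{eq:hupper} holds on a subset of the middle third of $[y,\xi]$ with measure at least~$1/K$. On that subset, $h(x)(y-x)\geq cKD^2-C$, because $b'\geq c$ on $[-R,R]$. Hence $\psi(y)\geq cKD^2-C-\log K$, which gives~(i).

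\step{4} We prove~(ii). Among the pairs $(x,y)$ with $x\in A$ and $y<x$, discard those with $y<-R$, those with $y\geq-R$ and $q(x,y)<1/K$, and those with $x-y<\eps/32$. Their contributions to~\eqref{eq:compensation} are at most $\eps/32$, $4R^2/K\leq\eps/32$ and $\eps/32$, respectively. The set $E$ of remaining pairs therefore satisfies $\int_E(x-y)\,dQ\geq\eps/32$.

For $(x,y)\in E$, the bounds~\eqref{eq:anchor} and~\eqref{eq:hlower} yield
\begin{equation}\label{eq:psiE}
 -C\leq\psi(y)\leq h(x)(y-x)+\log K+C\leq K(b(\xi)-b(x))(x-y)+C\log K.
\end{equation}
If $x>\xi$, it follows that
\[
 \frac{x-\xi}{x-y}\leq\frac{C\log K}{K(x-y)^2}\leq\frac C{C_0^2}\leq\frac12.
\]
Thus, whether or not $x>\xi$, we have $\xi-y\geq(x-y)/2\geq\eps/64$. Moreover, $b(\xi)-b(x)\leq C(\xi-y)$ and $\log K\leq K\eps^2\leq CK(\xi-y)^2$. Now~\eqref{eq:psiE} shows that $y\in S$. As a result, $\int_S(\xi-y)\,d\nu\geq\frac12\int_E(x-y)\,dQ\geq\eps/64$.
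\end{proof}

Atoms on different scales must use different parts of $\nu$. This leads to two restrictions, one for each threshold in Theorem~\ref{th:main}. Consider pairs $(K_j,\eps_j)_{1\leq j\leq N}$ with
\begin{equation}\label{eq:family}
 K_1>C_0\vee R,\qquad K_{j+1}\geq16C_0^2K_j,\qquad\eps_j\geq256RC_0\,\omega(K_j).
\end{equation}

\begin{lemma}\label{le:capacity}
Let $h$ be anchored and calibrate $\nu$. Suppose that $\nu(\{K_j\})=\eps_j/K_j$ for a family satisfying~\eqref{eq:family}, and that $\int_{\{y<-R\}}|y|\,d\nu\leq\min_j\eps_j/64$.
\begin{enumerate}[(i)]
\item We have $\sum_{j=1}^N\sqrt{\eps_j}\leq64\sqrt R$.
\item Suppose also that $\log K_{j+1}\geq K_j$ for $j<N$, and that $F$ is a finite set with $\nu([-R,R]\setminus F)<\min_j\eps_j/(128R)$. Then $N\leq\#F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi_j,S_j$ be given by Lemma~\ref{le:atom} for the atom at~$K_j$. Part~(i) of that lemma for $K_{j+1}$ and the definition of $S_j$ imply
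\begin{equation}\label{eq:next}
 \xi_{j+1}-y\leq C_0\sqrt{K_j/K_{j+1}}\,(\xi_j-y)+C_0\,\omega(K_{j+1}),\qquad y\in S_j.
\end{equation}

(i) Let $D_j:=\xi_j-\inf S_j\geq\eps_j/64$. As $\omega$ is decreasing on $[3,\infty)$, we have $C_0\omega(K_{j+1})\leq\eps_j/256\leq D_j/4$. Letting $y\to\inf S_j$ in~\eqref{eq:next} gives $\xi_{j+1}\leq\xi_j-D_j/2$. Hence the intervals $I_j:=(\xi_j-D_j/2,\xi_j)\subseteq[-R,R]$ are disjoint.

Let $\nu^*(x):=\sup_{I\ni x}\nu(I)/|I|$ be the uncentered maximal function, where $I$ ranges over nondegenerate intervals. Since $\nu([\xi_j-D_j,\xi_j])\geq\eps_j/(64D_j)$, we have $\nu^*\geq\eps_j/(64D_j^2)$ on~$I_j$. The Hardy--Littlewood inequality $|\{\nu^*>t\}|\leq2/t$, integrated as in Kolmogorov's inequality, now yields
\[
 \frac1{16}\sum_{j=1}^N\sqrt{\eps_j}\leq\int_{-R}^R\sqrt{\nu^*(x)}\,dx\leq\int_0^\infty\Big(2R\wedge\frac2{t^2}\Big)dt=4\sqrt R.
\]

(ii) We have $\int_{S_j\setminus F}(\xi_j-y)\,d\nu<\eps_j/64$, so that there exists $y_j\in S_j\cap F$. As $\sqrt{K_j/K_{j+1}}\leq\omega(K_{j+1})$, \eqref{eq:next} and~\eqref{eq:family} show that
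\[
 y_{j+1}\leq\xi_{j+1}-\frac{\eps_{j+1}}{64}\leq y_j+3RC_0\,\omega(K_{j+1})-4RC_0\,\omega(K_{j+1})<y_j.
\]
Thus $y_1,\dots,y_N$ are distinct points of~$F$.
\end{proof}

\subsection{Construction of the Marginals}

\begin{proposition}\label{pr:construction}
Let $\nu\in\cD$ and let $w$ be a weight. There are $\nu_n\in\cD$ such that $|h_{\nu_n}|\to\infty$ locally in measure on $J$, and
\begin{enumerate}[(A)]
\item $\nu_n\to\nu$ $w$-weakly, if~\eqref{eq:W} fails,
\item $\nu_n\to\nu$ in $w$-variation and~\eqref{eq:calls} holds, if~\eqref{eq:V} fails.
\end{enumerate}
\end{proposition}

\begin{proof}
We construct $\nu_n$ for a fixed $n\geq1$, treating the two cases in parallel.

\step{1} Let $\rho$ be obtained from $\nu$ by concentrating the mass of $(-\infty,-n)$ and of $(n,\infty)$ at the respective barycenters $m_-$ and~$m_+$. In case~(A), we also partition $[-n,n]$ into intervals of length $1/n$ and concentrate the mass of each at its barycenter. Then $\rho$ has finite support.

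Choose $x_0<x_1$ in $J$, in such a way that $x_0\to x_*$ as $n\to\infty$. Choose $R>\max\{|m_-|,m_+,|x_0|,|x_1|\}$; in particular, $R>n$. These data determine the notion of an anchored function and the constant~$C_0$.

\step{2} Given $\gamma>0$, we find a family satisfying~\eqref{eq:family} and
\begin{equation}\label{eq:cheap}
 \sum_{j=1}^N\eps_j\,\ell(K_j)\leq\gamma
\end{equation}
which exceeds one of the bounds in Lemma~\ref{le:capacity}.

In case~(A), let $N$ be larger than the number of atoms of $\rho$, and set $\eps_j:=256RC_0\,\omega(K_j)$. As $\liminf_{K\to\infty}\omega(K)\ell(K)=0$, we can choose $K_1,\dots,K_N$ successively such that~\eqref{eq:family}, \eqref{eq:cheap} and $\log K_{j+1}\geq K_j$ hold.

In case~(B), let $\lambda:=16C_0^2$. The failure of~\eqref{eq:V} implies $\sum_i1/\ell(\lambda^i)=\infty$. The sum still diverges over $\mathcal I:=\{i:\ell(\lambda^i)\leq i^2\}$. Fix $\alpha\in(0,1)$, enumerate $\{\lambda^i:i\in\mathcal I,\ i\geq i_0\}$ as $K_1<K_2<\cdots$, and set
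\[
 \eps_j:=\alpha^2/\ell(K_j)^2.
\]
For $i_0$ large, \eqref{eq:family} holds because $i^4\omega(\lambda^i)\to0$. Let $N$ be minimal with $\sum_{j\leq N}\sqrt{\eps_j}>64\sqrt R$. Then
\[
 \sum_{j=1}^N\eps_j\,\ell(K_j)=\alpha\sum_{j=1}^N\sqrt{\eps_j}\leq\alpha(64\sqrt R+1),
\]
so that~\eqref{eq:cheap} holds for small~$\alpha$.

\step{3} For $\theta\in(0,1/2]$, the measure $(1-\theta)\rho+\theta\nu$ has an atom of mass at least $\nu((n,\infty))/2$ at~$m_+$. We split this atom, preserving its mass and barycenter, into atoms of mass $\eps_j/K_j$ at the points $K_j$ and one further atom at a point~$m'$. Since $\sum_j\eps_j\leq\gamma$, this is possible with $m'\in(n,m_+)$ if $\gamma\leq1/n$ is small enough, independently of~$\theta$. Call the resulting centered law~$\nu'$.

Having fixed $\gamma$ and the family, we choose $\theta$ so small that
\[
 \theta\int|y|\,d\nu\leq\min_j\frac{\eps_j}{64}\qquad\mbox{and}\qquad\theta<\min_j\frac{\eps_j}{128R}.
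\]
By Lemma~\ref{le:capacity}, no anchored function calibrates~$\nu'$. Here, in case~(A), $F$ is the set of atoms of $\nu'$ in $[-R,R]$. Moreover, $w(y)\leq C_wy^2$ for $|y|\geq1$ and a constant $C_w$ depending only on~$w$. Jensen's inequality and~\eqref{eq:cheap} thus give
\begin{equation}\label{eq:tail}
 \int_{\{|y|>n\}}w\,d\nu'\leq C_w\int_{\{|y|>n\}}y^2\,d\nu+\frac2n.
\end{equation}

\step{4} It remains to remove the atoms. Let $\nu_k'$ be obtained from $\nu'$ by spreading each atom uniformly over the interval of radius $1/k$ around it. Then $\nu_k'\in\cD$ and $W_2(\nu_k',\nu')\to0$, and $\nu'$ has full support. Proposition~\ref{pr:compact} applies with the weight $(1+|y|)^2$. If infinitely many of the functions $h_{\nu_k'}$ were anchored, a subsequence of these would converge locally in measure to a function calibrating~$\nu'$. That limit would be anchored too, contradicting Step~3.

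We can therefore set $\nu_n:=\nu_k'$, where $k\geq n$ is so large that $h_{\nu_k'}$ is not anchored, none of the intervals contains $\pm n$, and the left-hand side of~\eqref{eq:tail} increases by at most~$1/n$. Since $R>n$ and $x_0\to x_*$, the failure of anchoring implies $|h_{\nu_n}|\to\infty$ locally in measure on~$J$.

By~\eqref{eq:tail}, $\int_{\{|y|>n\}}w\,d\nu_n\to0$. In case~(A), the mass of $\nu$ in $[-n,n]$ has been moved by a distance of at most $2/n$, and $w$-weak convergence follows by dominated convergence. In case~(B), we have $\nu_n=\nu$ on $[-n,n]$, which gives convergence in $w$-variation. As $\nu_n$ and $\nu$ also have the same mass and first moment on $(n,\infty)$, \eqref{eq:calls} holds.
\end{proof}

\subsection{Proofs of the Remaining Results}

\begin{lemma}\label{le:collapse}
Let $\nu_n,\nu\in\cD$ and $W_1(\nu_n,\nu)\to0$. If $|h_{\nu_n}|\to\infty$ locally in measure on $J$, then~\eqref{eq:collapse} holds.
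\end{lemma}

\begin{proof}
Write $h_n:=h_{\nu_n}$. Let $y<y'$ in $[-R,R]$, and let $I$ be the middle third of $[y,y']$. Distinguishing the sign of $h_n(x)$, we have
\[
 e^{\psi_n(y)}+e^{\psi_n(y')}\geq c_R\int_Ie^{|h_n(x)|(y'-y)/3}\,dx,\qquad c_R:=\min_{[-R,R]^2}p>0.
\]
This has two consequences for each $t>0$. First, the diameter of $\{\psi_n\leq-t\}\cap[-R,R]$ is at most $6e^{-t}/c_R$. Second, for any compact interval $J'\subseteq J$, the diameter of $\{\psi_n\leq t\}\cap J'$ tends to zero as $n\to\infty$. Since $\nu$ has no atoms, the distribution functions of $\nu_n$ converge uniformly. Using also~\eqref{eq:Gpsi} and the tightness of $(Q_n)$, we deduce that
\begin{equation}\label{eq:Gn}
 \lim_{t\to\infty}\limsup_{n\to\infty}Q_n(G_n\leq-t)=0,\qquad\lim_{n\to\infty}Q_n(Y\in J,\ G_n\leq t)=0\quad\mbox{for all }t.
\end{equation}

Recall that $|Y-X|$ is uniformly integrable under $(Q_n)$, and let $L>0$. On $\{|h_n(X)|\leq L\}$ we have $G_n\leq L|Y-X|$. The second part of~\eqref{eq:Gn} thus implies
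\[
 E^{Q_n}\big[|Y-X|;\ Y\in J,\ |h_n(X)|\leq L\big]\to0.
\]
On the other hand, \eqref{eq:balance} gives
\begin{align*}
 E^{Q_n}\big[|Y-X|;\ |h_n(X)|>L\big]&=2E^{Q_n}\big[|Y-X|;\ |h_n(X)|>L,\ G_n<0\big]\\
 &\leq\frac2{\sqrt L}+2E^{Q_n}\big[|Y-X|;\ G_n\leq-\sqrt L\,\big].
\end{align*}
Let $n\to\infty$ and then $L\to\infty$, using the first part of~\eqref{eq:Gn}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\,(iii)]
Both types of convergence imply convergence in $W_1$. The claim follows from Proposition~\ref{pr:construction} and Lemma~\ref{le:collapse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:extrapolation}]
Apply Theorem~\ref{th:main}\,(iii) with $\ell\equiv1$, for which~\eqref{eq:V} fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:wasserstein}]
For $1\leq r\leq2$, convergence in $W_r$ is $w$-weak convergence for $\ell(t)=(1+t)^{r-1}$, and~\eqref{eq:W} holds if and only if $r\geq3/2$. Convergence in $W_r$ for $r>2$ implies convergence in~$W_2$. Theorem~\ref{th:main} therefore yields~(ii), as well as weak convergence in~(i). Finally, $|Y|^r$ is uniformly integrable under $(Q_*(\nu_n))$ in~(i), and so is $|X|^r$ by the conditional Jensen inequality. Hence the convergence holds in~$W_r$.
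\end{proof}

\end{document}
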